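# Manipulating the DSR-scoring method: electing a unique winner is NP-complete with three or more linear ballots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hou (2024) proposed the DSR-scoring method and argued that it resists manipulation better than the Copeland method, because its winners among $m$ alternatives are computed in time $O(m^3)$ rather than $O(m^2)$. We determine how far this argument can be strengthened. Suppose that ballots are linear orderings and that the number $n$ of voters, the manipulator included, is fixed. Deciding whether one voter can make a given alternative the unique DSR winner is easy for $n=2$ and NP-complete for every $n\ge3$. For the Copeland method this problem is known to be polynomial. The same threshold holds for deciding whether a voter can profit from lying when ties are broken by a priority order. If all voters may report weak orderings and $n\ge9$, it is NP-complete even to decide whether a voter can obtain any outcome other than that of abstaining.

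*Keywords*: DSR-scoring method, Copeland method, manipulation, NP-completeness, tournament

## 1 Introduction

Since the 1970s, the study of strategic voting has been shaped by the theorem of Gibbard (1973) and Satterthwaite (1975): on the unrestricted domain, a non-dictatorial single-valued rule with at least three possible outcomes sometimes rewards a lie. Bartholdi et al. (1989) therefore asked for rules whose winners are easy to compute but whose profitable lies are hard to find.

With regard to a single manipulator, the familiar rules fall into two groups. For the first, which includes the Borda and Copeland methods, a greedy algorithm finds a successful ballot whenever one exists (Bartholdi et al., 1989). For the second the problem is NP-hard. This group includes second-order Copeland (Bartholdi et al., 1989), the single transferable vote (Bartholdi and Orlin, 1991), ranked pairs (Xia et al., 2009), and the rules of Nanson and Baldwin (Narodytska et al., 2011).

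Our subject is the dominating-set-relaxed scoring method (DSR-scoring method) of Hou (2024). It shares most of its axiomatic properties with the Copeland method, and Hou (Section 6.3) offers resistance to manipulation as a reason for preferring it. His evidence is the running time of winner determination. This leaves open whether a successful ballot is actually hard to find.

We show that it is. Let the number $n$ of voters be fixed.

- For linear ballots and $n=2$, an alternative can be made the unique winner exactly when the other voter does not rank it last (Proposition 1).
- For linear ballots and every $n\ge3$, deciding whether an alternative can be made the unique winner is NP-complete (Theorems 1 and 2). For even $n\ge4$, hardness holds however ties between winners are broken.
- For weak orderings and every $n\ge9$, deciding whether the last voter can change the outcome at all is NP-complete (Theorem 3).

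Thus, for linear ballots and unique winners, neither the complexity class nor the number of voters can be improved.

The main difficulty is that few voters induce only special majority relations. In particular, with three voters the pairwise outcomes beyond the manipulator's control form a two-dimensional partial order. The two parities of $n$ also need different constructions. For odd $n$, hardness comes from a single alternative for which Hou's partition may fail to exist. For even $n$, all his partitions exist, and hardness comes from the majority ties that the manipulator creates.

Section 2 fixes notation. Section 3 derives formulas for the scores, and Section 4 prepares the problem from which we reduce. Section 5 proves the results. Section 6 compares them with earlier work, and Section 7 concludes.

## 2 Notation and preliminary

We use the following notation.

- $X$ is a set of $m>1$ **alternatives**. Voters $1,\dots,n-1$ are the **fixed voters**. Voter $n$ is the **manipulator**, and *the ballot* means her reported ordering. Orderings are listed from best to worst and are linear except in Section 5.4.
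- We write $x\succ y$ ($x$ **beats** $y$) if more voters prefer $x$ to $y$ than $y$ to $x$. We write $x\succeq y$ if $y$ does not beat $x$; in particular $x\succeq x$. Distinct alternatives **tie** if neither beats the other. A relation without ties is a **tournament**.
- $D(x)=\{y:x\succ y\}$ and $d(x)=|D(x)|$. The number of alternatives that beat $x$, its **losses**, is $\ell(x)$.
- In a tournament, $x$ **covers** $z$ if $x$ beats $z$ and every member of $D(z)$.
- $\mu(x,y)$ is $1$ if $x\succ y$, is $\frac12$ if $x$ and $y$ tie, and is $0$ otherwise.

The method is given by Definition 4 and expressions (6)–(7) of Hou (2024). We call $z$ **active** (in Hou's terms, $X$ is $z$-divisible) if one of the following holds.

- (D1) $D(z)=\emptyset$ and some alternative beats $z$.
- (D2) $D(z)\ne\emptyset$, and either $x\succeq y$ for all $x\succeq z$ and $y\in D(z)$, or every $x\succeq z$ beats some member of $D(z)$.
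- (D3) $D(z)\neq\emptyset$, some alternative beats $z$, and some $x\ne z$ with $x\succeq z$ beats every member of $D(z)$.

The **winners** are the alternatives that maximize the **DSR-score**
$$\psi(x)=\sum_{z\text{ active},\ x\succeq z}\Big(\mu(x,z)+\sum_{y\in D(z)}\mu(x,y)\Big).\tag{1}$$

The problem **Manipulation$(n)$** asks, given the fixed voters' orderings and $p\in X$, whether some ballot makes $p$ the unique winner. Since (1) can be evaluated in polynomial time, this problem and its variants below belong to NP.

We use two known NP-complete problems.

- **Permutation Sum** (Yu et al., 2004). Given integers $c_1,\dots,c_k\in[2,2k]$ with sum $k(k+1)$, are there permutations $\sigma,\pi$ of $\{1,\dots,k\}$ with $\sigma(t)+\pi(t)=c_t$ for all $t$?
- **Feedback Arc Set** (Karp, 1972). Can a given loopless digraph be made acyclic by deleting at most $f$ arcs?

## 3 DSR-scores and numbers of losses

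### 3.1 Tournaments and a switch

Put $F(d)=d(d+3)/2$. Hou's Corollary 3 gives $\psi(x)=F(d(x))$ when $\succ$ is a linear ordering. In a general tournament, each inactive alternative contributes a correction.

**Lemma 1** In a tournament, $z$ is inactive iff it is uncovered and some alternative that beats $z$ beats no member of $D(z)$. Moreover,
$$\psi(x)=F(d(x))-\sum_{z\text{ inactive},\ x\succeq z}\big|D(x)\cap(D(z)\cup\{z\})\big|.\tag{2}$$

**Proof** If $D(z)=\emptyset$, then $z$ is both active and covered. Otherwise, the first option of (D2) implies the second, and (D3) says that $z$ is covered. This gives the first statement.

The term of $z$ in (1) equals $|D(x)\cap(D(z)\cup\{z\})|$. Summed over all $z$ with $x\succeq z$, these quantities give $d(x)$ for $z=x$ and $d(x)+\binom{d(x)}2$ for $z\in D(x)$. The total is $F(d(x))$. Q.E.D.

**Example 1** In Hou's Example 5, $D(a)=\{b,c\}$, $D(b)=\{c,d\}$, $D(c)=\{d\}$ and $D(d)=\{a\}$. The inactive alternatives are $a$ and $d$. Formula (2) gives $\psi(a)=5-2=3$ and $\psi(b)=5-1=4$, in agreement with his computation.

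We now let the manipulator control such a correction. Let $L_1,L_2$ be linear orderings of a nonempty set $C$. For $v\in C$, let $U(v)$ consist of the members ranked above $v$ in both orderings. Call $v$ **maximal** if $U(v)=\emptyset$, and call two members **incomparable** if $L_1$ and $L_2$ disagree on them. Add three alternatives, and take two fixed voters:
$$\text{voter 1: } L_1,\ x^*,\ z^*,\ y^*;\qquad\text{voter 2: } z^*,\ L_2,\ y^*,\ x^*.\tag{3}$$

Whatever the third ballot is, $U(v)$ beats $v$, $C$ beats $x^*$ and $y^*$, and $z^*$ beats $y^*$. The ballot decides every other pair. Let $R$ be the set of members of $C$ that it ranks above $z^*$, and put $S=C\setminus R$.

**Lemma 2** For the profile (3) and any ballot, the following hold.

1. If $u\in C\cup\{z^*\}$, $v\in X$ and $\ell(u)<\ell(v)$, then $\psi(u)>\psi(v)$.
2. If $R\neq\emptyset$, every alternative other than $z^*$ is active.
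3. If $z^*$ is inactive, then $R$ contains no maximal member of $C$. The converse holds if the ballot ranks $y^*$ above $x^*$ and $x^*$ above $z^*$.
4. If $z^*$ is inactive, $u,v\in R$ and $\ell(u)=\ell(v)$, then $\psi(u)-\psi(v)=|U(u)\cap S|-|U(v)\cap S|$.

**Proof** Each $u\in C$ is active, since $u$ and everything that beats $u$ beat $y^*$. Every member of $C$ covers $y^*$. Every member of $R$ covers $x^*$, which proves statement 2.

If $z^*\succ x^*$, then every member of $C$ covers $x^*$. So $x^*$ can be inactive only if $R=\emptyset$ and $x^*\succ z^*$. Hence, for $u\in C\cup\{z^*\}$, the sum in (2) always has at most one term. If $\ell(u)<\ell(v)$, we obtain statement 1:
$$\psi(u)\ge F(d(u))-d(u)>F(d(u)-1)\ge F(d(v))\ge\psi(v).$$

We have $D(z^*)\cap C=S$. A member $u$ of $R$ beats $x^*,y^*,z^*$ and exactly those members of $S$ that lie outside $U(u)$. Thus $u$ covers $z^*$ iff $U(u)\cap S=\emptyset$. This happens if $u$ is maximal. It does not happen if all maximal members lie in $S$, because every nonempty $U(u)$ contains a maximal member. If the ballot ranks $y^*,x^*,z^*$ in this order, then $x^*$ beats $z^*$ and no member of the nonempty set $D(z^*)$. Lemma 1 now gives statement 3.

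Finally, the term of $z^*$ subtracted in (2) for $u\in R$ is $|D(z^*)|+1-|U(u)\cap S|$. This gives statement 4. Q.E.D.

### 3.2 Majority ties and a long tail

Now allow ties. Suppose that $X$ is the disjoint union of a **core** $C$ and a **tail** $T$, where $|T|=|C|^2+1$, every member of $C$ beats every member of $T$, and $\succ$ orders $T$ linearly.

A **link** is a pair $(z,y)\in C\times C$ with $z=y$ or $z\succ y$. Its **worth** to $v\in C$ is $\mu(v,y)$ if $v\succeq z$, and $0$ otherwise. Let $\varphi(v)$ be the total worth of all links to $v$.

**Lemma 3** All winners lie in the core. For $u,v\in C$, if $\ell(u)<\ell(v)$ then $\psi(u)>\psi(v)$, and if $\ell(u)=\ell(v)$ then $\psi(u)-\psi(v)=\varphi(u)-\varphi(v)$.

**Proof** The last member of $T$ is active by (D1). Every other alternative beats it, so every other alternative is active by (D2). Put $\kappa=\sum_{z\in T}(1+d(z))$. A member of $T$ scores at most $\kappa$, whereas for $v\in C$,
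$$\psi(v)=\kappa+|T|\,\big(|C|-\ell(v)\big)+\varphi(v).$$
The claims follow from $\ell(v)<|C|$ and $0\le\varphi(v)\le|C|^2<|T|$. Q.E.D.

## 4 Linking Permutation Sum with selecting

The manipulator will select a set of alternatives by ranking them early. We therefore restate Permutation Sum as a selection problem.

Given $c_1,\dots,c_k$, define the set of **items**
$$I=\{(k+1,j):1\le j\le k\}\cup\{(i,k+j):1\le i,j\le k\}.$$
Let $e_1\le\dots\le e_{2k}$ list the numbers $k+1+t$ and $k+c_t$ for $1\le t\le k$. Note that $e_{2k}\le3k$. Put
$$I_h=\begin{cases}\{(i,j)\in I:i\le h\},&0\le h\le k,\\ \{(i,j)\in I:j\le h\},&k<h\le2k,\end{cases}\qquad I'_t=\{(i,j)\in I:i+j\le e_t\}.$$

**Definition 1** A set $J\subseteq I$ is **admissible** if $|J\cap I_h|\le h$ for $0\le h\le2k$, and $|J\cap I'_t|\ge t$ for $1\le t\le2k$.

Since $I_{2k}=I$, an admissible set has exactly $2k$ items.

**Lemma 4** An admissible set exists iff the Permutation Sum instance has a solution.

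**Proof** Given $\sigma$ and $\pi$, the items $(k+1,t)$ and $(\sigma(t),k+\pi(t))$ for $1\le t\le k$ form an admissible set.

Conversely, let $J$ be admissible, and let $1\le h\le 2k$. Then:

- the $h$-th smallest first coordinate in $J$ is at least $\min(h,k+1)$;
- the $h$-th smallest second coordinate is at least $h$ (for $h\le k+1$, because $I$ has only $h-1$ items with $j<h$);
- the $h$-th smallest coordinate sum is at most $e_h$.

The two families of lower bounds total $\frac32k(k+1)+k(2k+1)$, which equals $\sum_he_h$. So every one of these inequalities is an equality.

It follows that $J$ contains all $k$ items $(k+1,j)$. Its other $k$ items have first coordinates $1,\dots,k$, second coordinates $k+1,\dots,2k$, and sums $k+c_1,\dots,k+c_k$, each in some order. They define $\sigma$ and $\pi$. Q.E.D.

**Example 2** For $k=2$ and $c=(3,3)$ we have $e=(4,5,5,5)$. The set $\{(3,1),(3,2),(2,3),(1,4)\}$ is admissible and encodes $3=2+1=1+2$.

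## 5 Manipulation scenarios and their complexity

Adding two voters with opposite orderings does not change the majority relation. For linear ballots it therefore suffices to treat $n=2,3,4$.

### 5.1 When there are two voters

**Proposition 1** Let $n=2$, with linear ballots. If voter 1 does not rank $p$ last, then $p$ can be made the unique winner. Otherwise $p$ is a winner only when the ballot reverses voter 1's ordering, and then every alternative is a winner.

**Proof** Suppose that voter 1 ranks $d\ge1$ alternatives below $p$. Put $p$ first, followed by the others in the reverse of voter 1's order. The only wins are those of $p$ over these $d$ alternatives, and only they and $p$ are active. By (1), $\psi(p)=2d$, while every other score is at most $d+\frac12$.

Now suppose that voter 1 ranks $p$ last, so that $p$ beats nobody. The reversed ballot makes all scores $0$. For any other ballot, $\succ$ is a nonempty strict partial order. Choose $u\succ y$ with $u$ unbeaten and $D(y)=\emptyset$, and compare $u$ with $p$ term by term in (1).

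For $z\ne u$, we have $\mu(u,\cdot)\ge\frac12\ge\mu(p,\cdot)$ on $D(z)\cup\{z\}$. For $z=u$, we have $d(u)\ge(1+d(u))/2$. The comparison is strict for the active alternative $z=y$. Hence $\psi(u)>\psi(p)$. Q.E.D.

### 5.2 When the number of voters is odd

**Theorem 1** For linear ballots and every fixed odd $n\ge3$, Manipulation$(n)$ is NP-complete.

In the construction, $p$ has $q$ unavoidable losses, so the manipulator must give each rival at least $q$ losses. This prescribes an earliest position on the ballot for each rival, and certain positions can then be filled only by items. The switch of Lemma 2 restricts which items she can afford to use.

**Proof** Let $n=3$, and take an instance of Permutation Sum. Put
$$\gamma=k^2+3k+2,\qquad M=3\gamma,\qquad W=(3k+1)(M+1),\qquad q=2W-\gamma+1.$$
We construct $C,L_1,L_2$ and use the profile (3). The set $C$ consists of a grid block and clock blocks $0,\dots,2k$. The orderings $L_1$ and $L_2$ list the blocks in opposite orders, so members of different blocks are incomparable. Define the **threshold** of $u\in C$ by $\theta(u)=q-|U(u)|$.

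**(I) The grid block.** Let $\Gamma$ consist of the following $\gamma$ alternatives, each placed at a point of the plane:

- $p$ at $(0,0)$;
- $v_h$ at $(h+1)\cdot(M,1-M)$ for $0\le h\le k$, and at $(h+1)\cdot(1-M,M)$ for $k<h\le2k$;
- each item $(i,j)$ at $(iM+j,\ jM+i)$.

These points lie in $[-W,W]^2$, with distinct first coordinates and distinct second coordinates. For each integer $a\in[-W,W]$, add a **padding** point $(a,3W-a)$ if $a$ is not a first coordinate in $\Gamma$. Likewise, add a padding point $(3W-a,a)$ if $a$ is not a second coordinate in $\Gamma$.

Let $L_1$ list the block by decreasing first coordinate, and $L_2$ by decreasing second coordinate. Padding points have the largest coordinate sum, so they are maximal.

Let $u\in\Gamma$ lie at $(\xi,\eta)$. Suppose that $a_1$ members of $\Gamma$ exceed it in the first coordinate, $a_2$ in the second, and $a_{12}$ in both. Let $\delta(u)$ be the number of members of $\Gamma$ below it in both. Then $a_1+a_2-a_{12}=\gamma-1-\delta(u)$, and so
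$$|U(u)|=(W-\xi-a_1)+(W-\eta-a_2)+a_{12}=q-\xi-\eta+\delta(u).$$
The alternatives $p,v_0,\dots,v_{2k}$ are pairwise incomparable and have $\delta=0$. Items have $1\le\delta<\gamma$. Consequently,
$$\theta(p)=0,\qquad\theta(v_h)=h+1,\qquad(i+j)(M+1)-\gamma<\theta(i,j)<(i+j)(M+1).\tag{4}$$
The coordinates also show that $U(p)$ consists of $I$ and padding, and that $U(v_h)$ consists of $I\setminus I_h$ and padding.

**(II) The clock blocks.** Put $\rho_0=2k+2$ and $\rho_t=e_t(M+1)+\gamma+t$ for $1\le t\le2k$. Then
$$\rho_0<\rho_1<\dots<\rho_{2k}<W<q.$$
Block $t$ consists of two sets $A_t$ and $B_t$, with
$$|A_t|=q-\rho_t,\qquad|B_t|=\rho_{t+1}-\rho_t-1\ \ (t<2k),\qquad|B_{2k}|=q+1.$$
Both $L_1$ and $L_2$ put $A_t$ above $B_t$, and they order each of these sets oppositely. Members of $A_t$ are therefore maximal, and members of $B_t$ have threshold $\rho_t$. The election has $O(k^4)$ alternatives.

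**(III) A successful ballot gives an admissible set.** Suppose that $p$ is the unique winner. By Lemma 2(1), every $u\in C\cup\{z^*\}$ has $\ell(u)\ge\ell(p)\ge q$. Since $\ell(z^*)\le|R|+1$, we obtain $|R|\ge q-1>\rho_{2k}$.

Number the members of $C\cup\{z^*\}$ in ballot order, starting from position $0$. A member $u$ of $C$ in position $s$ has at most $|U(u)|+s$ losses. Hence *its position is at least $\theta(u)$*.

All members of $C$ other than $p$ and the $v_h$ have threshold at least $\rho_0$. By (4), positions $0,\dots,2k+1$ must therefore hold $p,v_0,\dots,v_{2k}$, in this order. Each of them then has exactly $q$ losses.

If $z^*$ were active, these alternatives would have equal scores by (2) and Lemma 2(2). So $z^*$ is inactive, and all padding lies in $S$ by Lemma 2(3). With $J=I\cap R$, Lemma 2(4) gives
$$\psi(p)-\psi(v_h)=(q-|J|)-\big(q-h-1-|J\setminus I_h|\big)=h+1-|J\cap I_h|.\tag{5}$$
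This difference is positive, so $|J\cap I_h|\le h$.

Now fix $t\ge1$. The first $\rho_t$ positions hold members of $R$ with threshold less than $\rho_t$. The non-items with such a threshold are $p$, the $v_h$ and the members of $B_0,\dots,B_{t-1}$. There are only $\rho_t-t$ of them. Hence at least $t$ items of $J$ have threshold less than $\rho_t$. By (4), each such item satisfies
$$(i+j)(M+1)<\rho_t+\gamma=e_t(M+1)+2\gamma+t<(e_t+1)(M+1),$$
and so lies in $I'_t$. Thus $J$ is admissible.

**(IV) An admissible set gives a successful ballot.** List an admissible set as $w_1,\dots,w_{2k}$ by nondecreasing $i+j$, so that $w_t\in I'_t$. Cast the ballot
$$y^*,\ x^*,\ p,\ v_0,\dots,v_{2k},\ B_0,\ w_1,\ B_1,\ \dots,\ w_{2k},\ B_{2k},\ z^*,\ \text{all others},\ A_{2k}.$$
Every member of $R$ has threshold less than $q$ and so is not maximal. By Lemma 2(3), $z^*$ is inactive. Also $\ell(p)=q$ and $|U(p)\cap S|=q-2k$. We check every rival.

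- Each $v_h$ has $q$ losses, and scores less than $p$ by (5).
- A member $u$ of $B_t$ follows at least $\rho_t$ members of $C$, all incomparable with it. So $\ell(u)\ge q$. Moreover, $|U(u)\cap S|=q-\rho_t<q-2k$.
- The item $w_t$ follows $\rho_t-1$ members of $C$, of which at most $\gamma-1$ lie in the grid block. By (4), $\ell(w_t)\ge q-\theta(w_t)+\rho_t-\gamma>q$.
- The alternative $z^*$ and all members of $S\setminus A_{2k}$ lose to the $q+1$ members of $B_{2k}$.
- The alternatives $x^*,y^*$ and all members of $A_{2k}$ lose to the $q+1$ members of $U(p)\cup\{p\}$.

By statements 1 and 4 of Lemma 2, $p$ is the unique winner. Lemma 4 completes the reduction. Q.E.D.

**Remark 1** These elections have no majority ties. Theorem 1 therefore also holds for each of Hou's variants DSR$^\alpha$, in which a tie is worth $\alpha$ instead of $\frac12$.

### 5.3 When the number of voters is even

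**Theorem 2** For linear ballots and every fixed even $n\ge4$, Manipulation$(n)$ is NP-complete. Moreover, it is NP-hard to distinguish instances in which $p$ can be made the unique winner from instances in which $p$ cannot be made a winner at all.

Here the losses force the manipulator to rank enough items ahead of a large set $Z$. A single rival $r$ overtakes $p$ if she ranks more than $2k$ items there.

**Proof** Let $n=4$, and take an instance of Permutation Sum.

**(I) The construction.** A set $J\subseteq I$ is admissible iff $|J|\le2k$ and it meets the following $4k$ **demands**, each of the form $|J\cap N|\ge\tau$:

- type 1: $N=I\setminus I_h$ and $\tau=2k-h$, for $1\le h\le k$;
- type 2: the same, for $k<h\le2k$;
- type 3: $N=I'_t$ and $\tau=t$, for $1\le t\le2k$.

Order the items in three ways: by decreasing $i$, by decreasing $j$, and by increasing $i+j$, breaking ties arbitrarily. Each set $N$ of type $\nu$ is an initial segment of the $\nu$-th order.

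List every demand twice, as $(N_a,\tau_a)$ for $1\le a\le s=8k$. Put type 3 first, then type 2, then type 1, and within a type let $|N_a|$ be nondecreasing. Set $q=|I|+20k$.

**Unit** $a$ consists of a **shadow** $P_a$ of $q-a-\tau_a$ alternatives, followed by one **gate** $g_a$. Let $G_\nu$ be the union of the units of type $\nu$, and put $G=G_1\cup G_2\cup G_3$. Each unit has more than $q/2$ members, so $|G|>q$.

The core consists of $p$, $r$, $I$, $G$, and further sets $Q,Y,E,A,K,Z$, where
$$|Q|=|Y|=q,\quad|E|=q+3,\quad|A|=q-s+1,\quad|K|=2(|E|+|I|-2k)+4q-1.$$
Let $b$ be the number of core alternatives outside $Z$. The set $Z$ has $H=10b^2$ members and is split into equal halves $Z'$ and $Z''$. The fixed voters are
$$\begin{array}{ll}
\text{voter 1:}& r,\ G_3,\ G_2,\ A,\ Z',\ K,\ Z'',\ Q,\ p,\ E,\ [I,G_1],\ Y,\ T;\\
\text{voter 2:}& Y,\ r,\ G_1,\ A,\ Z',\ Z'',\ E,\ Q,\ K,\ p,\ [I,G_2],\ G_3,\ T;\\
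\text{voter 3:}& Q,\ p,\ E,\ [I,G_3],\ G_2,\ G_1,\ A,\ Z'',\ Z',\ Y,\ r,\ K,\ T.
\end{array}$$
The following conventions complete the profile.

- $[I,G_\nu]$ lists the items in the $\nu$-th order and the units of type $\nu$ by increasing index. They are merged so that exactly the items of $N_a$ precede unit $a$.
- Of the other two occurrences of $G_\nu$, one lists the units by increasing index and one by decreasing index. A shadow always precedes its gate.
- Inside each of $Q,Y,E,A,K,Z',Z'',P_a$, voters 1 and 2 use one order and voter 3 uses its reverse.
- $T$ is a tail as in Lemma 3, ordered alike by all three voters.

The election has polynomial size. Table 1 records the contests among the fixed voters.

*Table 1. Contests between different parts of the core.*

| Part | Loses 3–0 to | Loses 2–1 to |
|---|---|---|
| $r$ | – | $Y$ |
| $p$ | $Q$ | $r,A,Z,K$ |
| $Q$ | – | $r,A,Z$ |
| $E$ | – | $r,A,Z,Q,p$ |
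| $Y$ | – | all other parts except $r,K$ |
| $A$ | – | $r,G$ |
| $Z$ | $A$ | $r,G$ |
| $K$ | $r,A,Z'$ | $Z'',G,Q,E,Y$ |
| item $w$ | $Q,p,E$ | $r,A,Z,K$, units $a$ with $w\notin N_a$ |
| unit $a$ | – | $r,Q,p,E,N_a$, units $1,\dots,a-1$ |

In addition, each gate loses 3–0 to its own shadow, and all contests inside $Q,Y,E,A,K,Z$ or a shadow are 2–1. Contests between items will not matter.

A 3–0 win survives any ballot. A 2–1 win survives if the ballot agrees with it, and otherwise becomes a tie.

**(II) A ballot that makes $p$ a winner gives an admissible set.** We always have $\ell(r)\le q\le\ell(p)$. If $p$ is a winner, Lemma 3 shows that $\ell(p)=\ell(r)=q$ and that every core alternative has at least $q$ losses. In particular, only $Q$ beats $p$, and only $Y$ beats $r$.

Let $u$ be the highest core alternative on the ballot that is neither a gate nor in $\{p\}\cup K\cup I$. If $u\notin Z$, then $u$ has no 3–0 loss and no member of $K$ beats it. This would give $\ell(u)\le1+|I|+s<q$. Hence $u\in Z$.

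Since $\ell(u)\ge q=|A|+s-1$, at least $s-1$ gates precede $u$. Let $J$ be the set of items that precede $u$. A gate $g_a$ preceding $u$ can lose only to its shadow, to $p$, to gates of smaller index, and to $J\cap N_a$. Therefore
$$q\le\ell(g_a)\le(q-a-\tau_a)+1+(a-1)+|J\cap N_a|,$$
that is, $|J\cap N_a|\ge\tau_a$. Every demand has two gates, so $J$ meets all demands.

It remains to bound $|J|$. We estimate the contribution of each link to $\varphi(p)-\varphi(r)$.

- At most $b^2$ links avoid $Z$, and each contributes at most $1$.
- A link $(z,y)$ with $y\in Z$ has $z\in Z\cup A\cup G\cup\{r\}$. It is worth at most $\frac12$ to $p$ and at least $\frac12$ to $r$.
- A link $(z,y)$ with $z\in Z$ and $y\notin Z$ has $y\in E\cup(I\setminus J)\cup Y\cup Q\cup K$, and contributes $\mu(p,y)-\mu(r,y)$. This is at most $\frac12$ for $y\in E\cup(I\setminus J)$, at most $1$ for $y\in Y$, at most $0$ for $y\in Q$, and exactly $-\frac12$ for $y\in K$.

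All $H|K|/2$ pairs in $Z'\times K$ are links. Consequently,
$$0\le\varphi(p)-\varphi(r)\le H\Big(\frac{|E|+|I|-|J|}2+q-\frac{|K|}4\Big)+b^2=H\Big(\frac{2k-|J|}2+\frac14\Big)+b^2.$$
As $H=10b^2$, this forces $|J|\le2k$. Thus $J$ is admissible.

**(III) An admissible set makes $p$ the unique winner.** Given an admissible set $J$, cast the ballot
$$p,\ K,\ J,\ g_1,\dots,g_s,\ [Z,Q],\ E,\ I\setminus J,\ P_1,\dots,P_s,\ A,\ Y,\ r,\ T.$$
Here $[Z,Q]$ lists $Z$ in voter 3's order, with $Q$ inserted after the first $q+1$ members. Any two members of $Z$ now tie.

We have $\ell(p)=\ell(r)=q$ and $\ell(g_a)=q-\tau_a+|J\cap N_a|\ge q$. Every other core alternative has more than $q$ losses:

- $K$ loses to $Z'$, and the items lose to $Q\cup\{p\}$;
- $Z$ loses to $A$ and all gates, and $Q$ loses to $q+1$ members of $Z$;
- $E$ and $Y$ lose to $Z$, the shadows lose to $E$, and $A$ loses to $G$.

By Lemma 3, it suffices to show that $\varphi(p)$ exceeds $\varphi(r)$ and each $\varphi(g_a)$. The links avoiding $Z$, together with the $q(q+1)$ links from $Z$ to $Q$, number at most $2b^2$. Table 2 lists all the other links.

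*Table 2. Worths of the remaining links.*

| Links | Number | To $p$ | To $r$ | To a gate |
|---|---|---|---|---|
| into a member of $Z$, from itself, $A$ or a gate | $(q+2)H$ | $1/2$ | $1/2$ | $\le1$ |
| $Z\times E$ | $(q+3)H$ | $1$ | $1/2$ | $1/2$ |
| $Z\times(I\setminus J)$ | $(\lvert I\rvert-2k)H$ | $1$ | $1/2$ | $\le1$ |
| $Z\times Y$ | $qH$ | $1$ | $0$ | $\le1$ |
| $Z'\times K$ | $\lvert K\rvert H/2$ | $1/2$ | $1$ | $1/2$ |

Summing the rows gives
$$\varphi(p)-\varphi(r)\ge H/4-2b^2>0,\qquad\varphi(p)-\varphi(g_a)\ge H/2-2b^2>0.$$
So $p$ is the unique winner. Lemma 4 completes the reduction. Q.E.D.

The results so far also settle the question of when a voter gains by lying.

**Corollary 1** Let ballots be linear, and let ties between winners be broken by a given priority order. Consider deciding whether voter $n$, whose true ordering is given, can obtain an outcome she prefers to the truthful one. This problem is polynomial for $n=2$ and NP-complete for every fixed $n\ge3$.

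**Proof** For $n=2$, Proposition 1 identifies all attainable outcomes.

For $n\ge3$, use the elections above and give $p$ the lowest priority, so that $p$ is elected iff it is the unique winner. It suffices to find a true ordering that ranks $p$ first and, when reported, elects its second choice. A lie is then profitable iff it elects $p$.

In Theorem 1, rank second a padding point of $U(p)$. It beats every other alternative and is the unique winner by Lemma 2(1).

In Theorem 2, rank $r$ second. Then $r$ is unbeaten, whereas $p$ loses to $Q$, $Y$ loses to $p$, and every other core alternative loses to $r$. So $r$ is the unique winner by Lemma 3. Q.E.D.

### 5.4 Under weak orderings

Hou also allows voters to report indifferences. A voter may then **abstain** by reporting indifference between all alternatives.

**Theorem 3** Suppose that all voters may report weak orderings, and fix $n\ge9$. Among elections in which $r$ is the unique winner when voter $n$ abstains, it is NP-hard to distinguish the following cases:

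1. some ballot makes a given $p\ne r$ the unique winner;
2. every ballot makes $r$ the unique winner.

In particular, deciding whether voter $n$ can change the winner set is NP-complete.

**Proof** Take an instance $(V,\mathcal A,f)$ of Feedback Arc Set with $0\le f<a=|\mathcal A|$. Let $f^*$ be the minimum number of arcs whose deletion makes the digraph acyclic. By taking two disjoint copies and doubling $f$, we may assume that $f$ and $f^*$ are even.

The **margin** of $x$ over $y$ is the number of fixed voters who prefer $x$, minus the number who prefer $y$. A margin of at least $2$ gives a win under every ballot.

We use the following device. Split a set into groups, each with one centre and any number of leaves. Two voters list the groups in opposite orders, and both are indifferent among the leaves of a group. If both put the leaves above their centre, every leaf gains margin $2$ over its centre. If one of them instead ranks the leaves level with their centre, the gain is $1$. No other margin changes.

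The core consists of three blocks:

- $X_1$ contains $r$ and $V\cup\mathcal A$;
- $X_2$ contains $p$;
- $X_3$ contains $2a-f-1$ disjoint quadruples.

Add fillers so that $|X_1|=|X_3|=|X_2|-1$. Three voters rank the blocks $X_1,X_2,X_3$, three rank them $X_2,X_3,X_1$, and two rank them $X_3,X_1,X_2$. These eight voters put $r$ and $p$ strictly first in their blocks, and the fillers last in a common strict order. They list the quadruples in a common order and end with a tail as in Lemma 3. Any further fixed voters abstain.

On $V\cup\mathcal A$, two of the eight voters use a common linear ordering with $V$ on top. The other six apply the device three times, giving each arc margins $2$ and $1$ over its end vertex and margin $1$ over its start vertex. Thus each arc $e=(u,v)$ yields margin $1$ for $u$ over $e$ and for $e$ over $v$. All other margins in $V\cup\mathcal A$ are $\pm2$.

On each quadruple, two applications of the device produce a directed 4-cycle with margins $1$ and with diagonal margins $0$. The other four voters are indifferent on the quadruple.

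Under every ballot, $X_1$ beats $X_2$, $X_2$ beats $X_3$, and $X_3$ beats $X_1$. Hence $\ell(p)=\ell(r)=|X_1|$, and all other core alternatives have more losses. The alternatives $p$ and $r$ tie with nobody and beat the same number $d$ of core alternatives. Let $t_i$ be the number of tied pairs in $X_i$, so that $t_2=0$. Counting links gives $\varphi(r)=F(d)-t_1$ and $\varphi(p)=F(d)-t_3$. By Lemma 3, only $p$ and $r$ can win, and
$$\psi(p)-\psi(r)=t_1-t_3.$$

The ties in $X_1$ are the arcs of the subdivided digraph that the ballot strictly reverses. Such arcs form an acyclic set, and every acyclic set can be reversed. Subdivision does not change $f^*$, so the maximum of $t_1$ is $2a-f^*$.

Each quadruple contains a tie. Indeed, either the ballot strictly reverses an arc of its cycle, or it is indifferent on the whole quadruple and both diagonals tie. Ranking the quadruple along its cycle gives exactly one tie. So the minimum of $t_3$ is $2a-f-1$.

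The two blocks can be ordered independently. Hence the maximum of $\psi(p)-\psi(r)$ is $f-f^*+1$. It is positive if $f^*\le f$, and otherwise negative, by parity. Abstention gives $t_1=0<t_3$ and elects $r$. Q.E.D.

## 6 Comparisons with some existing results

### 6.1 Comparison with the Copeland method

An alternative's Copeland score depends only on the set that a linear ballot ranks below it, and does not decrease when that set grows. The greedy algorithm of Bartholdi et al. (1989) therefore solves the Copeland analogue of Manipulation$(n)$ in polynomial time for every $n$. Unless P = NP, no polynomial algorithm does this for the DSR-scoring method at any fixed $n\ge3$.

In the elections of Theorem 1, every DSR winner is a Copeland winner, by Lemma 2(1). The hardness thus lies entirely in how Copeland ties are resolved. The idea that a tie-breaker can create hardness goes back to the second-order Copeland rule of Bartholdi et al. (1989); see also Obraztsova et al. (2011). Here the tie-breaker arises from Hou's partitions themselves.

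### 6.2 Relationships to hardness results for few voters

The single-manipulator reductions cited in Section 1 use electorates that grow with the instance. For a fixed electorate, the closest published result is that of Betzler et al. (2011): Borda manipulation is NP-hard with three fixed voters and two manipulators. Theorem 1 needs two fixed voters and one manipulator. The choice of Permutation Sum as a source problem follows that paper and Davies et al. (2011).

Bachmeier et al. (2019) proved hardness of winner determination for several rules with a constant number of voters, and Peters (2026) did so for Kemeny aggregation with three voters. In our setting the winners are easy to compute, and only the choice of ballot is hard. The subdivision and the two-voter device in Theorem 3 adapt techniques of Dwork et al. (2001) and Bachmeier et al. (2019).

We know of no earlier hardness result for manipulating the DSR-scoring method.

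## 7 Conclusion

Hou's comparison of running times can be replaced by the following statements, each for a fixed number $n$ of voters.

1. With linear ballots, making an alternative the unique DSR winner is easy for $n=2$ and NP-complete for every $n\ge3$. The same holds for deciding whether a profitable lie exists under priority tie-breaking.
2. With linear ballots and even $n\ge4$, electing a given alternative is NP-hard however ties between winners are broken.
3. With weak orderings and $n\ge9$, deciding whether one voter can affect the outcome is NP-complete.

These are worst-case results with an unbounded number of alternatives, and they do not show that typical elections are hard to manipulate. Two cases are not settled here: odd $n$ with linear ballots when a shared first place satisfies the manipulator, and weak orderings with fewer than nine voters.

## References

Bachmeier, G., Brandt, F., Geist, C., Harrenstein, P., Kardel, K., Peters, D., Seedig, H.G. (2019). $k$-Majority digraphs and the hardness of voting with a constant number of voters. *Journal of Computer and System Sciences* 105. arXiv:1704.06304.

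Bartholdi, J., Orlin, J. (1991). Single transferable vote resists strategic voting. *Social Choice and Welfare* 8, 341–354.

Bartholdi, J., Tovey, C., Trick, M. (1989). The computational difficulty of manipulating an election. *Social Choice and Welfare* 6, 227–241.

Betzler, N., Niedermeier, R., Woeginger, G.J. (2011). Unweighted coalitional manipulation under the Borda rule is NP-hard. *Proc. IJCAI*.

Davies, J., Katsirelos, G., Narodytska, N., Walsh, T. (2011). Complexity of and algorithms for Borda manipulation. *Proc. AAAI*. arXiv:1105.5667.

Dwork, C., Kumar, R., Naor, M., Sivakumar, D. (2001). Rank aggregation methods for the Web. *Proc. WWW*.

Gibbard, A. (1973). Manipulation of voting schemes: a general result. *Econometrica* 41, 587–601.

Hou, F. (2024). A new social welfare function with a number of desirable properties. arXiv preprint, March 2024.

Karp, R.M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Plenum, 85–103.

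Narodytska, N., Walsh, T., Xia, L. (2011). Manipulation of Nanson's and Baldwin's rules. *Proc. AAAI*. arXiv:1106.5312.

Obraztsova, S., Elkind, E., Hazon, N. (2011). Ties matter: complexity of voting manipulation revisited. *Proc. AAMAS*.

Peters, D. (2026). Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540.

Satterthwaite, M.A. (1975). Strategy-proofness and Arrow's conditions. *Journal of Economic Theory* 10, 187–217.

Xia, L., Zuckerman, M., Procaccia, A., Conitzer, V., Rosenschein, J. (2009). Complexity of unweighted coalitional manipulation under some common voting rules. *Proc. IJCAI*, 348–353.

Yu, W., Hoogeveen, H., Lenstra, J.K. (2004). Minimizing makespan in a two-machine flow shop with delays and unit-time operations is NP-hard. *Journal of Scheduling* 7, 333–348.
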